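# A Sharp Summation Law for the AUROC of Aggregated Ranked Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AUROC of each member of an ensemble of conditionally independent classifiers can be estimated from unlabeled rankings. However, an AUROC does not determine a ROC curve, so it has been unclear what these numbers guarantee about the ensemble. We prove that, for any number of classifiers and any score distributions, the AUROC $A^*$ of the optimal ensemble satisfies $\Phi^{-1}(A^*)^2\ge\frac3\pi\sum_i\Phi^{-1}(A_i)^2$. The Gaussian summation rule of signal detection theory therefore holds as a lower bound for all distributions, up to a factor $3/\pi\approx0.955$ that cannot be improved. More precisely, we find the exact amount that a classifier of given AUROC is guaranteed to contribute to the sum. As consequences we obtain a performance certificate that needs no labels, a rank aggregation rule with the optimal worst-case error exponent, and the sharp threshold for separating two classes from unlabeled rankings.

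## 1 Introduction

Since Condorcet's jury theorem, the case for combining predictors has rested on a guarantee: if the members err independently, their individual accuracies bound the error of the group. For binary votes this guarantee is well understood. Nitzan and Paroush (1982) found the optimal weights, and Berend and Kontorovich (2015) and Gao et al. (2016) determined the resulting error rates. The accuracies can even be learned without labels (Dawid and Skene, 1979; Parisi et al., 2014).

Most classifiers, however, rank samples, and they are judged by the area under the ROC curve (AUROC). To use this information, Ahsen, Vogel and Stolovitzky (2018) introduced SUMMA, which recovers the AUROCs $A_1,\dots,A_M$ of conditionally independent classifiers from moments of their unlabeled rankings. SUMMA then averages the ranks with weights proportional to $A_i-\frac12$. These weights come from a maximum entropy model and a first order expansion. No bound on the AUROC of the ensemble is given, and the question of when enough classifiers have been aggregated is left open. The obstacle is that the performance of the ensemble depends on $M$ entire ROC curves, of which only the areas are specified.

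One special case is classical. Let $\Phi$ be the standard normal distribution function, let $z(A)=\Phi^{-1}(A)$, and let $A^*$ be the AUROC of the optimal ensemble. If each score is Gaussian with the same variance in both classes, then $z(A^*)^2=\sum_i z(A_i)^2$. This is the quadratic summation of $d'=\sqrt2\,z$ of Green and Swets (1966). For other distributions, the AUROC of a single detector has been approximated or bounded through its Bhattacharyya coefficient (Barrett et al., 1998; Shapiro, 1999), its Kullback–Leibler divergence (Khajavi and Kuh, 2016), or moment and shape conditions (Clarkson et al., 2009).

To our knowledge, the only general route from individual AUROCs to the AUROC of an ensemble has been to return to votes, as in the theory of information combining (Sutskover et al., 2005). Each classifier votes on which of two samples is the positive one, and is right with probability $A_i$. This gives $1-A^*\le\frac12\prod_i2\sqrt{A_i(1-A_i)}$. For weak classifiers it retains only a fraction $2/\pi$ of the Gaussian error exponent.

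In this manuscript we show that the Gaussian case is nearly the worst possible. Assuming only conditional independence, we prove
$$
z(A^*)^2\ \ge\ \sum_{i=1}^M D(A_i)\ \ge\ \frac3\pi\sum_{i=1}^M z(A_i)^2 \tag{1}
$$
for an explicit function $D$. There is no remainder term. The scores may be discrete, and the ROC curves need not be concave. We also show that: i) neither $D$ nor $3/\pi$ can be increased; ii) the bound can be computed, and asymptotically achieved, from unlabeled ranks; and iii) a nonlinear version of SUMMA separates the two classes among $N$ unlabeled samples once $\sum_iD(A_i)$ passes $4\log N$, which is optimal.

The constant $3/\pi$ is the Pitman efficiency of the Wilcoxon test at the normal distribution, so it is natural in the limit of many weak classifiers. The difficulty is to show that no finite ensemble, of any strength, does worse than this limit. We do so by determining the structure of a worst ensemble and showing that one of its members can always be replaced by a Gaussian classifier.

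## 2 Theory

### 2.1 Problem Setup

A sample $x$ has an unknown class $\sigma\in\{0,1\}$, and class 1 has prevalence $\rho\in(0,1)$. Classifier $i$ assigns a real score $g_i(x)$. Throughout, $g_1(x),\dots,g_M(x)$ are independent given $\sigma$.

The AUROC of a score is the probability that a sample from class 1 scores higher than an independent sample from class 0, with ties counted as one half. We write $A_i$ for the AUROC of $g_i$, and $A^*$ for the largest AUROC of a measurable function of $(g_1,\dots,g_M)$.

The letter $Z$ denotes a standard normal variable, and a prime on a random variable denotes an independent copy. The total mass of a measure $\mu$ is $|\mu|$. A function has *sign pattern* $(+,-,+)$ if its domain splits into three consecutive, possibly empty, intervals on which it is $\ge0$, $\le0$ and $\ge0$. Other patterns are read in the same way.

### 2.2 Performance Metric

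We first express the optimal AUROC as a quadratic form. Let $K(x)=e^{-|x|}$. For finite positive measures on $\mathbb R$ put
$$
\mathcal E(\mu,\nu)=\iint K(x-y)\,d\mu(x)\,d\nu(y)=\frac1\pi\int\frac{\hat\mu(t)\overline{\hat\nu(t)}}{1+t^2}\,dt,\qquad \mathcal E(\mu)=\mathcal E(\mu,\mu).
$$
The Fourier expression shows that $\mathcal E$ obeys the Cauchy–Schwarz inequality. We call $\mu$ *admissible* if $\int\cosh x\,d\mu\le1$.

Suppose an observation has densities $p$ and $q$ in classes 1 and 0, with respect to some dominating measure. Its *associated measure* is the image of the measure with density $\sqrt{pq}$ under the map $\frac12\log(p/q)$. The following identity appears in Fourier form in Barrett et al. (1998).

**Lemma 1.** *The associated measure $\mu$ is admissible. The largest AUROC of a function of the observation is $1-\frac12\mathcal E(\mu)$, and it is attained by the likelihood ratio. The measure associated with a tuple of conditionally independent observations is the convolution of their measures.*

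*Proof.* We have $\int\cosh x\,d\mu=\int_{pq>0}(p+q)/2\le1$. Consider a score with AUROC $A$. Let $t(x,y)$ be $1$, $\frac12$ or $0$ according as $x$ scores below, equal to or above $y$. Then $1-A=\iint t(x,y)p(x)q(y)$. Since $t(x,y)+t(y,x)=1$,
$$
2(1-A)\ge\iint\min\{p(x)q(y),\,q(x)p(y)\}=\mathcal E(\mu),
$$
with equality for the likelihood ratio. Under conditional independence, densities multiply and log likelihood ratios add. ∎

If $\mu$ is even and $\int\cosh x\,d\mu=1$, then $\mu$ is associated with the score whose class laws are $e^{x}\mu$ and $e^{-x}\mu$. Two families of this kind will matter.

The *Gaussian classifier* has measure $\gamma_s=e^{-s/2}\mathcal N(0,s)$, where $s$ is the variance. It satisfies
$$
\gamma_s*\gamma_t=\gamma_{s+t},\qquad \mathcal E(\gamma_s)=2\Phi(-\sqrt{2s}). \tag{2}
$$

The *logistic classifier* has the measure $\nu_a$ with constant density $1/(2\sinh a)$ on $[-a,a]$. Its ROC curve is that of two shifted logistic distributions. Direct integration gives, for $b\ge0$,
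$$
\tfrac12\big(K*1_{[-b,b]}\big)(x)=h_b(x)-e^{-b}\cosh x,\qquad h_b(x):=\cosh\big((|x|-b)_+\big). \tag{3}
$$
Hence $\mathcal E(\nu_a)=(|\nu_a|-e^{-a})/\sinh a=1-G(a)$, where
$$
G(a)=\coth a-\frac{a}{\sinh^2a},\qquad G'(a)=\frac{2(a\coth a-1)}{\sinh^2a}>0 .
$$
The function $G$ extends to a smooth odd bijection from $\mathbb R$ to $(-1,1)$, with $G'(0)=2/3$.

**Definition 2.** *For $0<A<1$, let $a=a(A)$ solve $G(a)=2A-1$. The guaranteed contribution of a classifier with AUROC $A$ is*
$$
D(A)=4\log\frac{\sinh a}{a}.
$$
*We set $D(\frac12)=0$ and $D(0)=D(1)=\infty$.*

The mass $|\mu|$ is the Bhattacharyya coefficient, and the logistic classifier maximizes it for a given AUROC. In terms of ROC curves, this is a form of the isoperimetric inequality in the Minkowski plane (compare Bahn and Ehrlich, 1999).

**Lemma 3.** *Let $\frac12<A<1$. If $\mu\neq0$ is admissible and $\mathcal E(\mu)\le2(1-A)$, then $-4\log|\mu|\ge D(A)$.*

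*Proof.* Let $a=a(A)$, so that $\mathcal E(\mu)\le\mathcal E(\nu_a)$. By (3), $h_a\ge1$ and Cauchy–Schwarz,
$$
\frac{|\mu|-e^{-a}}{\sinh a}\le\mathcal E(\mu,\nu_a)\le\mathcal E(\nu_a)=\frac{a/\sinh a-e^{-a}}{\sinh a}.\qquad∎
$$

Next we prove the second inequality in (1).

**Lemma 4.** *For all $A$, we have $D(A)\ge\frac3\pi z(A)^2\ge6(A-\frac12)^2$. The three quantities are asymptotically equivalent as $A\to\frac12$.*

*Proof.* The second inequality follows from $\Phi'\le(2\pi)^{-1/2}$. The equivalence follows from $D\sim2a^2/3$ and $A-\frac12\sim a/3$.

For the first inequality we may take $a>0$. Put
$$
\ell=\log\frac{\sinh a}{a},\qquad m=a\coth a-1,\qquad v=1-e^{-2\ell},\qquad y=\sqrt{\frac{m+v}{2m}} .
$$
With $\partial=a\,d/da$ we have $\partial\ell=m$, $\partial m=m+v$ and $\partial v=2m(1-v)$. The functions $\ell,m,v$ are positive and tend to zero with $a$.

**Claim 1:** $v\le5y^2(1-y^2)$.

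As a function of $v$, $m$ satisfies $dm/dv=(1+v/m)/(2(1-v))$. Let $t=\sqrt{1-4v/5}$. Then
$$
\frac{d}{dv}\frac vt=\frac{1+t^2}{2t^3}\le\frac{2(1+t)}{5t^2-1}=\frac{1+t}{2(1-v)},
$$
because the middle inequality reduces to $t^2(2-t)^2\le1$. So $v/t-m$ starts at zero and decreases wherever it is positive. It is therefore never positive, which gives $(v/m)^2\le1-4v/5$. Substituting $v/m=2y^2-1$ proves the claim, and also shows $y\le1$.

**Claim 2:** $\Lambda=\log(a^2/6\ell)$ is a concave function of $\ell$, with limit $0$ at $\ell=0$.

Differentiating $2y^2=1+v/m$ gives $\partial y=(1-v+y^2-2y^4)/(2y)$. By Claim 1,
$$
\partial\Big(\ell-\frac m{2y}\Big)=\frac{m\,(1+y^2+4y^3-6y^4-v)}{4y^3}\ge\frac{m\,\big(1-y^2(2-y)^2\big)}{4y^3}\ge0 .
$$
Thus $\ell\ge m/(2y)$. Since $d\Lambda/d\ell=2/m-1/\ell$, we get $d^2\Lambda/d\ell^2=1/\ell^2-4y^2/m^2\le0$. The limit follows from $\ell\sim a^2/6$.

Now let $\zeta=\sqrt{4\pi\ell/3}$. We must show that $H(a)=2\Phi(\zeta)-1-G(a)$ is nonnegative. Using $\zeta'=2\pi m/(3a\zeta)$ and $G'=2me^{-2\ell}/a^2$, we find
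$$
2\log\frac{2\Phi'(\zeta)\,\zeta'}{G'}=\Lambda-\Big(\frac{4\pi}3-4\Big)\ell .
$$
By Claim 2 the right side has sign pattern $(+,-)$, and hence so does $H'$. Since $H$ tends to zero at both $0$ and $\infty$, we conclude that $H\ge0$. ∎

### 2.3 The Least Favorable Ensemble

Lemma 3 identifies the worst classifier for the Bhattacharyya coefficient. The AUROC of a finite ensemble is not a function of that coefficient, so we study the worst ensemble directly. It is convenient to adjoin one Gaussian classifier.

Fix $s>0$, $M\ge1$ and $A_1,\dots,A_M\in(\frac12,1)$. Let $\mathcal C_i$ be the convex set of admissible measures with $\mathcal E(\mu)\le2(1-A_i)$. Consider the problem
$$
\text{maximize}\quad F=\mathcal E(\gamma_s*\mu_1*\cdots*\mu_M)\quad\text{over }\mu_i\in\mathcal C_i. \tag{4}
$$
The sets $\mathcal C_i$ are bounded, tight and weakly closed, and $F$ is weakly continuous. So a maximizer exists, and its measures are nonzero.

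Given a maximizer, take independent variables $X_i\sim\mu_i/|\mu_i|$ and $Z_0\sim\mathcal N(0,2s)$. Put
$$
W_i=Z_0+\sum_{j\ne i}(X_j-X_j'),\qquad S=W_i+X_i-X_i' .
$$
Let $w_i$ be the density of $W_i$. In this notation,
$$
F=e^{-s}\prod_j|\mu_j|^2\cdot\mathbb E K(S). \tag{5}
$$

We recall some standard facts. Let $w$ be an even, continuous, strictly positive probability density, as each $w_i$ is. The operator $\mathcal Th=1_{[-L,L]}\,(w*h)$ on $L^2[-L,L]$ is compact and self-adjoint.

- By Jentzsch's theorem, $\|\mathcal T\|$ is a simple eigenvalue that strictly dominates all others in modulus. Its eigenfunction is, up to scale, the only nonnegative one. We normalize this *principal eigenfunction* to be a probability density.
- The principal eigenfunction is the uniform limit of the normalized iterates $\mathcal T^n1$. It is therefore even, and it is log-concave if $w$ is.
- The norm $\|\mathcal T\|$ lies in $(0,1)$ and is continuous in $L$. It tends to $0$ as $L\to0$. Testing on constants shows that it tends to $1$ as $L\to\infty$.

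**Lemma 5.** *At any maximizer of (4), $X_i$ has an even density $f_i$ with support $[-L_i,L_i]$, and for some $\kappa_i\in(0,1)$,*
$$
w_i*f_i=\kappa_if_i\quad\text{on }[-L_i,L_i]. \tag{6}
$$
*Moreover, $|\mu_i|=1/\mathbb E\cosh X_i$.*

*Proof.* Fix the other measures and drop the index $i$. Then $F$ is a positive multiple of $\int K*w*\mu\,d\mu$. By first order optimality, $\mu$ maximizes the linear functional $\nu\mapsto\int K*w*\mu\,d\nu$ on $\mathcal C$.

Both constraints are convex, and both are strict at $\nu=0$. The Lagrange multiplier theorem for convex programs (Luenberger, 1969, §8.3) gives $\kappa,\alpha\ge0$ such that $\mu$ maximizes
$$
\int K*w*\mu\,d\nu-\frac\kappa2\,\mathcal E(\nu)-\alpha\int\cosh x\,d\nu
$$
over all positive measures with $\int\cosh x\,d\nu<\infty$. If $\alpha>0$, then $\int\cosh x\,d\mu=1$.

Define the continuous function
$$
\Psi=K*w*\mu-\kappa\,K*\mu-\alpha\cosh .
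$$
Adding a small point mass to $\mu$ shows that $\Psi\le0$. Rescaling $\mu$ shows that $\int\Psi\,d\mu=0$. So $\Psi=0$ on the support of $\mu$. Since $K''=K-2\delta_0$, in the sense of distributions
$$
\Psi''=\Psi-2\,w*\mu+2\kappa\mu. \tag{7}
$$

Suppose $\alpha=0$. Then $0\ge\int\Psi\,dx=2|\mu|(1-\kappa)$, so $\kappa\ge1$. But $\hat w(t)<1$ for $t\ne0$, and so
$$
\int\Psi\,d\mu=\frac1\pi\int\frac{|\hat\mu(t)|^2\,(\hat w(t)-\kappa)}{1+t^2}\,dt<0,
$$
a contradiction. Hence $\alpha>0$ and $\int\cosh x\,d\mu=1$. The support of $\mu$ is compact, because $\Psi\to-\infty$ at infinity.

Suppose $\kappa=0$. By (7), $\Psi$ is strictly concave, so it has a single zero $x_0$, and $\mu$ is concentrated there. Since $K*w$ is even, $\Psi'(x_0)=0$ gives $\sinh x_0=0$. Then $\mu=\delta_0$ and $\mathcal E(\mu)=1>2(1-A)$, a contradiction. Hence $\kappa>0$.

At an atom of $\mu$, (7) would make $\Psi'$ jump upward, which is impossible at a maximum of $\Psi$. On a bounded gap in the support, $\Psi$ would be strictly concave and zero at both ends, hence positive inside. So $\mu$ has no atoms and its support is an interval. On that interval, (7) reads $\kappa\mu=w*\mu$.

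The density of $X$ is therefore a translate of a principal eigenfunction, and is symmetric about some point $c$. Centering $\mu$ preserves $F$ and $\mathcal E(\mu)$, and divides $\int\cosh x\,d\mu$ by $\cosh c$. The result is again a maximizer, so that integral must still equal 1. Thus $c=0$. ∎

Problem (4) maximizes a function that is convex in each argument, so convexity says nothing directly about its solutions. However, the system (6) is also the optimality condition of a different problem, which is a convex minimization. This determines the shape of the densities.

**Lemma 6.** *At any maximizer of (4), every $f_i$ is log-concave. If $M\ge2$, then $\min_i\kappa_i\le0.7$.*

*Proof.* Let $U_i,U_i'$ be independent and uniform on $(0,1)$, and independent of $Z_0$. For a tuple $\chi=(\chi_1,\dots,\chi_M)$ of mean zero functions in $L^1(0,1)$, put
$$
Y_\chi=\sum_i\big(\chi_i(U_i)-\chi_i(U_i')\big),\qquad
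J(\chi)=\mathbb E|Z_0+Y_\chi|-2\sum_i\kappa_i\int_0^1(2u-1)\chi_i(u)\,du .
$$
The map $\chi\mapsto Y_\chi$ is linear and injective. The function $y\mapsto\mathbb E|Z_0+y|$ is smooth, Lipschitz and strictly convex. So $J$ is continuous, Gateaux differentiable and strictly convex.

By the symmetry between primed and unprimed variables, the partial derivative of $J$ in $\chi_i$ vanishes if
$$
\mathbb E\big[\operatorname{sign}(Z_0+Y_\chi)\mid U_i=u\big]=\kappa_i(2u-1). \tag{8}
$$
Let $w$ be the density of $Z_0+\sum_{j\neq i}(\chi_j(U_j)-\chi_j(U_j'))$. Suppose $\chi_i$ is the quantile function of a principal eigenfunction $f$ of $w$ with eigenvalue $\kappa_i$. Then (8) holds, because its left side equals
$$
2\int_0^{\chi_i(u)}w*f=2\kappa_i\int_0^{\chi_i(u)}f .
$$
By Lemma 5, the tuple $\chi^*$ of quantile functions of $f_1,\dots,f_M$ therefore satisfies (8) for all $i$. It is the unique minimizer of $J$. From now on we realize $S$ as $Z_0+Y_{\chi^*}$.

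Let $\mathcal L$ be the set of tuples of quantile functions of even log-concave laws, with $\delta_0$ allowed. We show that $J$ attains its minimum on $\mathcal L$. Since $Y_{\chi^*}$ is bounded, the conditional mean of $\operatorname{sign}S$ given all the uniform variables has modulus at most $1-\eta$, for some $\eta>0$. By (8) and Jensen's inequality,
$$
J(\chi)\ge\mathbb E|Y_\chi|-\mathbb E[Y_\chi\operatorname{sign}S]\ge\eta\,\mathbb E|Y_\chi|\ge\eta\max_i\|\chi_i\|_1 .
$$
So a minimizing sequence in $\mathcal L$ is bounded in $L^1$. It is bounded in $L^2$ by the equivalence of moments of log-concave laws. By Helly's theorem a subsequence converges almost everywhere, and hence in $L^1$. Weak limits preserve log-concavity, so the limit $\tilde\chi$ minimizes $J$ on $\mathcal L$.

Fix $i$. The density $w$ formed from the other coordinates of $\tilde\chi$ is log-concave. Choose $L$ so that $\|\mathcal T\|=\kappa_i$. The principal eigenfunction is even and log-concave, and its quantile function satisfies (8). That quantile function is thus the unique minimizer of $J$ in coordinate $i$, and substituting it keeps the tuple in $\mathcal L$. It must equal $\tilde\chi_i$.

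Hence all partial derivatives of $J$ vanish at $\tilde\chi$. This gives $\chi^*=\tilde\chi\in\mathcal L$, which is the first assertion.

Finally, (8) gives $\mathbb E[(U_i-U_i')\operatorname{sign}S]=\kappa_i/3$. If $M\ge2$, then
$$
\frac{\kappa_1+\kappa_2}3\le\mathbb E|U_1-U_1'+U_2-U_2'|=\frac{2(2^5-4)}{5!}=\frac7{15}.
$$
So $\min(\kappa_1,\kappa_2)\le0.7$. ∎

### 2.4 Replacing a Classifier by a Gaussian Classifier

Our next aim is to replace one member of a least favorable ensemble by the Gaussian classifier with the same Bhattacharyya coefficient, without improving the ensemble. Gaussian replacement against a unimodal background is a device from the theory of Khintchine inequalities (Latała and Oleszkiewicz, 1995; Eskenazis et al., 2018). The following lemma is a variant of the cut criteria of Karlin and Novikoff (1963). Recall $h_b$ from (3).

**Lemma 7.** *Let $X,Y\ge0$ have continuous distributions with $\mathbb E\cosh X=\mathbb E\cosh Y<\infty$. Put $d(x)=P(Y>x)-P(X>x)$ for $x\geq0$. Suppose that either*

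*(a) $d$ has sign pattern $(-,+)$, or*

*(b) $d$ has sign pattern $(+,-,+)$ and $\mathbb E\sinh X\ge\mathbb E\sinh Y$.*

*Then $\mathbb Eh_b(X)\le\mathbb Eh_b(Y)$ for all $b\ge0$.*

*Proof.* The difference $\Gamma(b)=\mathbb Eh_b(Y)-\mathbb Eh_b(X)$ equals $\int_b^\infty\sinh(x-b)\,d(x)\,dx$. It satisfies
$$
\Gamma''=\Gamma+d,\qquad\Gamma(0)=\Gamma(\infty)=0,\qquad\Gamma'(0)=\mathbb E\sinh X-\mathbb E\sinh Y .
$$
On the last interval of the pattern, $\Gamma\ge0$ by the integral formula. In case (b), $\Gamma\ge0$ on the first interval as well, because
$$
\Gamma(b)=\Gamma'(0)\sinh b+\int_0^b\sinh(b-x)\,d(x)\,dx .
$$
A negative minimum of $\Gamma$ would thus occur where $d\le0$. There $\Gamma''<0$, which is impossible at a minimum. ∎

Let $l=\log(10/3)$, and let $R$ have density $e^{-x}/0.7$ on $[0,l]$. This is an exponential variable restricted to its lowest 70 percent. It is the extreme shape that Lemma 6 allows.

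**Lemma 8.** *If $c,\tau>0$ and $\mathbb E\cosh(cR)=e^{\tau^2/2}$, then $\mathbb Eh_b(cR)\le\mathbb Eh_b(\tau Z)$ for all $b\ge0$.*

*Proof.* On $(0,cl)$ the log ratio of the densities of $cR$ and $\tau|Z|$ is convex. So on $(0,\infty)$ their difference has sign pattern $(+,-,+,-)$. This difference is the derivative of $d(x)=P(\tau|Z|>x)-P(cR>x)$, which vanishes at $0$ and $\infty$. Hence $d$ has pattern $(+,-,+)$.

By Lemma 7(b), it suffices to prove either of the equivalent inequalities
$$
\mathbb E\sinh(cR)\ge\mathbb E\sinh(\tau|Z|),\qquad \mathbb Ee^{-cR}\le\mathbb Ee^{-\tau|Z|}. \tag{9}
$$
Let $t_0=0.7\sqrt{2/\pi}$, so that $R$ and $t_0|Z|$ have the same density at zero. We use two numerical facts:
$$
\mathbb ER=1-\tfrac37l>0.48>\tfrac{1.4}\pi=\mathbb E\,t_0|Z|,\qquad
\operatorname{Var}R=1-\tfrac{30}{49}l^2<0.113<\big(1-\tfrac2\pi\big)t_0^2. \tag{10}
$$
The outer quantities in the second chain are $0.1125\ldots$ and $0.1133\ldots$.

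**Case 1: $\tau\le ct_0$.** On $(0,l)$ the log ratio of the densities of $R$ and $t_0|Z|$ is $-x+x^2/(2t_0^2)$. So $d_0(x)=P(t_0|Z|>x)-P(R>x)$ has pattern $(-,+)$, say with a change at $x_0$. By (10), $\int d_0<0$. Therefore
$$
\mathbb Ee^{-ct_0|Z|}-\mathbb Ee^{-cR}=-c\int_0^\infty e^{-cx}d_0(x)\,dx\ge-ce^{-cx_0}\int_0^\infty d_0(x)\,dx>0 .
$$
Since $\tau\le ct_0$, the second inequality in (9) follows.

**Case 2: $\tau>ct_0$.** Put $u=l/2$, $y=cl/2$ and $p_n=n^2\pi^2$. Euler's product for $\sinh$ gives
$$
\mathbb Ee^{cR}\,\mathbb Ee^{-cR}
=\frac{\sinh(u+y)}{u+y}\,\frac{\sinh(u-y)}{u-y}\,\frac{u^2}{\sinh^2u}
=\prod_{n\ge1}\Big(1+e_ny^2+\frac{y^4}{(p_n+u^2)^2}\Big),
$$
where $e_n=2(p_n-u^2)/(p_n+u^2)^2$.

Since $u^2<1$, we have $p_n+u^2\le\sqrt2\,(p_n-u^2)$. So the $n$th factor is at most $1+e_ny^2+e_n^2y^4/2\le\exp(e_ny^2)$. Comparing second order terms in $c$ shows that $y^2\sum_ne_n=c^2\operatorname{Var}R$. By (10),
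$$
e^{\tau^2}-\big(\mathbb E\sinh(cR)\big)^2=\mathbb Ee^{cR}\,\mathbb Ee^{-cR}\le e^{c^2\operatorname{Var}R}\le e^{(1-2/\pi)\tau^2}.
$$
Pólya's (1949) inequality states that $(2\Phi(\tau)-1)^2\le1-e^{-2\tau^2/\pi}$. Hence
$$
\big(\mathbb E\sinh(\tau|Z|)\big)^2=e^{\tau^2}(2\Phi(\tau)-1)^2\le e^{\tau^2}-e^{(1-2/\pi)\tau^2}\le\big(\mathbb E\sinh(cR)\big)^2,
$$
which is the first inequality in (9). ∎

**Lemma 9.** *At any maximizer of (4) there is an index $i$ such that $F$ does not decrease when $\mu_i$ is replaced by $\gamma_{\tau^2}$, where $e^{-\tau^2/2}=|\mu_i|$.*

*Proof.* By Lemma 5, this choice of $\tau$ gives $\mathbb E\cosh X_i=\mathbb E\cosh(\tau Z)$. We first find an index $i$ such that
$$
\mathbb Eh_b(X_i)\le\mathbb Eh_b(\tau Z)\quad\text{for all }b\ge0. \tag{11}
$$

**Case 1: $M\ge2$.** By Lemma 6, choose $i$ with $\kappa=\kappa_i\le0.7$. Let $V$ have the even log-concave density $w_i*f_i$. By (6), $|X_i|$ is distributed as $|V|$ conditioned on $|V|\le L_i$, an event of probability $\kappa$.

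The hazard rate $H$ of $|V|$ is nondecreasing, by log-concavity. The quantile functions $\chi$ of $|X_i|$ and $\chi_R$ of $R$ vanish at zero and satisfy
$$
\chi'(u)=\frac{\kappa}{(1-\kappa u)H(\chi(u))},\qquad\chi_R'(u)=\frac{0.7}{1-0.7u}.
$$
So $\chi'/\chi_R'$ is nonincreasing, and $\chi-c\chi_R$ has pattern $(+,-)$ for every $c>0$.

Choose $c$ with $\mathbb E\cosh(cR)=\mathbb E\cosh X_i$. Lemma 7(a) gives $\mathbb Eh_b(X_i)\le\mathbb Eh_b(cR)$, and Lemma 8 then gives (11).

**Case 2: $M=1$.** Now $w_1$ is the $\mathcal N(0,2s)$ density. We claim that $\mathcal T$ preserves the class of positive even functions $h$ on $[-L_1,L_1]$ for which $h(\sqrt t)$ is log-concave in $t$.

The argument follows an idea of Nayar and Oleszkiewicz (2012). Borell (1973) proved that if $\psi$ is log-concave and integrable on $(0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty t^{p-1}\psi(t)\,dt$ is log-concave for $p>0$. Here $\Gamma$ is the gamma function. Take $\psi(t)=e^{-t/(4s)}h(\sqrt t)$, and let $c_n$ be the value at $p=n+\frac12$. Expanding $\cosh(xy/2s)$ in the convolution gives
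$$
(w_1*h)(x)=\text{const}\cdot e^{-x^2/(4s)}\sum_{n\ge0}c_n\frac{r^n}{n!},\qquad r=\frac{x^2}{16s^2}.
$$
The logarithmic derivative of the series in $r$ is the mean of the nonincreasing sequence $c_{n+1}/c_n$ under weights proportional to $c_nr^n/n!$. These weights increase stochastically with $r$. So the series is log-concave in $r$, which proves the claim.

Since $f_1$ is a limit of normalized iterates $\mathcal T^n1$, the function $f_1(\sqrt t)$ is log-concave. The log ratio of the densities of $|X_1|$ and $\tau|Z|$ is therefore concave in $x^2$, and their difference has pattern $(-,+,-)$. Its integral $d$ has pattern $(-,+)$, so Lemma 7(a) gives (11).

**The replacement.** An even unimodal density is a mixture of the functions $1_{[-b,b]}$. Hence (3), (11) and the equality of the $\cosh$ moments imply
$$
\mathbb EK(X_i+V)\le\mathbb EK(\tau Z+V)
$$
for every independent $V$ with such a density. Apply this first with $V=W_i-X_i'$, to replace $X_i$. Then apply it with $V=W_i+\tau Z$, to replace $-X_i'$. Both choices of $V$ have even log-concave densities by Lemma 6. The masses in (5) are unchanged, so $F$ does not decrease. ∎

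### 2.5 The Summation Law

**Theorem 10.** *For any conditionally independent classifiers with AUROCs $A_1,\dots,A_M$,*
$$
A^*\ \ge\ \Phi\Bigg(\sqrt{\sum_{i=1}^MD(A_i)}\Bigg)\ \ge\ \Phi\Bigg(\sqrt{\frac3\pi\sum_{i=1}^M\Phi^{-1}(A_i)^2}\Bigg).
$$

*Proof.* The second inequality is Lemma 4. For the first, reverse the sign of each score with $A_i<\frac12$, and discard each score with $A_i=\frac12$. If some $A_i=1$, then $A^*=1$. So we may assume that all $A_i\in(\frac12,1)$.

We prove by induction on $M$ that, for all $s>0$ and all $\mu_i\in\mathcal C_i$,
$$
\mathcal E(\gamma_s*\mu_1*\cdots*\mu_M)\le2\Phi\Big(-\sqrt{2s+\textstyle\sum_iD(A_i)}\Big). \tag{12}
$$
For $M=0$ this is (2). For $M\ge1$ it suffices to treat a maximizer of (4). Replace $\mu_i$ by $\gamma_{\tau^2}$ as in Lemma 9, and merge it with $\gamma_s$. The inductive hypothesis bounds the result by
$$
2\Phi\Big(-\sqrt{2s+2\tau^2+\textstyle\sum_{j\ne i}D(A_j)}\Big).
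$$
By Lemma 3, $2\tau^2=-4\log|\mu_i|\ge D(A_i)$. This proves (12).

By Lemma 1, the measure associated with $g_i$ lies in $\mathcal C_i$, and $2(1-A^*)=\mathcal E(\mu_1*\cdots*\mu_M)$. Letting $s\to0$ in (12) completes the proof. ∎

Logistic classifiers show that the theorem cannot be improved.

**Theorem 11.** *Let $A_i\in(\frac12,1)$ and $a_i=a(A_i)$. The ensemble of logistic classifiers with these AUROCs satisfies*
$$
z(A^*)^2\le\sum_iD(A_i)+2\log\Big(1+\sqrt{2\textstyle\sum_ia_i^2}\Big). \tag{13}
$$
*Consequently, $D$ is the pointwise largest function for which the first inequality in (1) always holds, and $3/\pi$ is the largest valid constant. Moreover, fix $t>0$ and take $M$ logistic classifiers with $D(A_i)=t^2/M$. Then $A^*\to\Phi(t)$ as $M\to\infty$.*

*Proof.* By Khinchine's representation, a symmetric unimodal variable $Y$ can be written as $\Theta U$, where $U$ is uniform on $[-1,1]$ and $\Theta\ge0$ is independent of $U$. Given $\Theta$, both $\mathbb Ee^{-|Y|}$ and $P(|Y|\le1)$ are at least $1/(1+\Theta)$. By Jensen's inequality,
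$$
\min\big\{\mathbb Ee^{-|Y|},\,P(|Y|\le1)\big\}\ge\frac1{1+\sqrt{3\operatorname{Var}Y}}. \tag{14}
$$

For the logistic ensemble, Lemma 1 gives
$$
2(1-A^*)=e^{-\sum_iD(A_i)/2}\,\mathbb Ee^{-|Y|},\qquad Y=\sum_i(X_i-X_i'),
$$
with $X_i$ uniform on $[-a_i,a_i]$. Here $Y$ is symmetric and log-concave, with variance $\frac23\sum_ia_i^2$. Now (13) follows from (14) and $2\Phi(-z)\le e^{-z^2/2}$.

Taking $M$ identical classifiers gives $z(A^*)^2/M\to D(A)$, so $D$ cannot be increased. By Lemma 4, $D(A)/z(A)^2\to3/\pi$ as $A\to\frac12$, so the constant cannot be increased.

In the last assertion, $Y$ converges in law to $tZ$ by the central limit theorem. Hence $2(1-A^*)\to e^{-t^2/2}\mathbb Ee^{-t|Z|}=2\Phi(-t)$. ∎

For weak signals the summation law becomes a Khintchine type inequality for the Gini mean difference $\operatorname{Gini}(X)=\mathbb E|X-X'|$.

**Corollary 12.** *Independent integrable random variables satisfy $\operatorname{Gini}(\sum_iX_i)^2\ge\frac3\pi\sum_i\operatorname{Gini}(X_i)^2$, and the constant is optimal.*

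*Proof.* By truncation, assume that the $X_i$ are bounded and nonconstant. Let $\mu_i$ be the law of $tX_i$ divided by $\mathbb E\cosh(tX_i)$. As $t\downarrow0$, we have $\mathcal E(\mu_i)=1-t\operatorname{Gini}(X_i)+O(t^2)$. The same expansion holds for the convolution, with $\sum_iX_i$ in place of $X_i$.

Apply (12) with $2(1-A_i)=\mathcal E(\mu_i)$ and $s\to0$. Comparing terms of order $t$ by Lemma 4 gives the inequality. Sums of many identically distributed uniform variables approach equality. ∎

## 3 Certifying the Ensemble from the Covariance Matrix

We now return to the unsupervised problem. Assume that the scores have continuous distributions. We observe only the ranks $r_{ik}$ that classifier $i$ gives to $N$ independent samples, with rank 1 for the highest score.

Let $U_i$ now denote the population quantile of $g_i(x)$. It is uniform on $[0,1]$, and its class densities satisfy $\rho p_i+(1-\rho)q_i=1$. Put $\delta_i=A_i-\frac12$. In population form, the identities of Ahsen et al. (2018) are
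$$
\int_0^1u\,(p_i-q_i)\,du=\delta_i,\qquad C_{ij}=\rho(1-\rho)\delta_i\delta_j,\qquad C_{ijl}=\rho(1-\rho)(1-2\rho)\delta_i\delta_j\delta_l. \tag{15}
$$
Here $C_{ij}$ and $C_{ijl}$ are central moments of the $U_i$ with distinct indices.

Assume that $\delta_1\delta_2\delta_3\ne0$, and name the classes so that $\delta_1>0$. With $v_i=\sqrt{\rho(1-\rho)}\,\delta_i$, the identities (15) give
$$
v_1=\sqrt{\frac{C_{12}C_{13}}{C_{23}}},\qquad v_i=\frac{C_{1i}}{v_1}\ \ (i\neq1),\qquad\frac{1-2\rho}{\sqrt{\rho(1-\rho)}}=\frac{C_{123}}{v_1v_2v_3}. \tag{16}
$$
Substituting the empirical moments of $\hat u_{ik}=(N+1-r_{ik})/N$ defines estimators $\hat\rho$ and $\hat A_i$.

The number $\lambda=12\sum_iv_i^2$ is the eigenvalue of the rank one matrix that agrees with the Spearman correlation matrix off the diagonal. Up to scaling, it is the eigenvalue computed by SUMMA. The summation law turns it into a guarantee.

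**Theorem 13.** *Under these assumptions,*
$$
A^*\ge\Phi\Bigg(\sqrt{\frac{\lambda}{2\rho(1-\rho)}}\Bigg)\ge\Phi\big(\sqrt{2\lambda}\big).
$$
*For a fixed ensemble there is a rule, learned from the unlabeled ranks, whose AUROC on new samples converges in probability to $A^*$ as $N\to\infty$.*

*Proof.* By Theorem 10 and Lemma 4, $z(A^*)^2\ge6\sum_i\delta_i^2=\lambda/(2\rho(1-\rho))\ge2\lambda$.

The second assertion rests on the identifiability of three-variable mixtures, which is due to Hall and Zhou (2003). We give a construction from ranks. Split $[0,1]$ into $B$ equal bins, where $B\to\infty$ and $B=o(\sqrt N)$. For a bin $I$ and $j\in\{1,2\}\setminus\{i\}$,
$$
\operatorname{Cov}\big(1\{U_i\in I\},U_j\big)=\rho(1-\rho)\,\delta_j\int_I(p_i-q_i).
$$
The version computed from the $\hat u_{ik}$ has error $O_P(N^{-1/2})$, uniformly over intervals. The estimators in (16) have errors of the same order. This gives a histogram $\hat h_i$ that converges in $L^1$, in probability, to $p_i-q_i$.

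Clip $\hat h_i$ so that $\hat p_i=1+(1-\hat\rho)\hat h_i$ and $\hat q_i=1-\hat\rho\hat h_i$ are nonnegative. Score samples by $\prod_i\hat p_i/\prod_i\hat q_i$, with $0/0$ defined arbitrarily. By the proof of Lemma 1, this score minimizes the ranking error under the estimated densities. That error is $L^1$ continuous in the densities, uniformly over scores. So the true AUROC tends to $A^*$.

A new sample is placed in bins by its ranks among the $N$ training samples. This changes one of its bins with probability $O_P(B/\sqrt N)$, which is negligible. ∎

By Theorem 11 with $\rho=\frac12$, the certificate $\Phi(\sqrt{2\lambda})$ is the best possible function of $\lambda$. Theorem 10 also supplies a stopping condition: to secure a target AUROC $A_0>\frac12$, it is enough to add classifiers until $\sum_iD(A_i)\ge z(A_0)^2$.

## 4 Aggregation Using Only the AUROCs and the Prevalence

The rule in Theorem 13 estimates entire ROC curves. The optimal worst-case error exponent can already be reached with the numbers that SUMMA provides. For $A_i\in(0,1)$ and $a_i=a(A_i)$, define
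$$
\xi_i(u)=\frac12\log\frac{1-\rho}{\rho}+\operatorname{arsinh}\frac{(2u-1)\sinh a_i+(2\rho-1)\cosh a_i}{2\sqrt{\rho(1-\rho)}},\qquad T=\sum_{i=1}^M\xi_i(U_i).
$$
As $\delta_i\to0$, we have $\xi_i(u)=6\delta_i(u-\frac12)+O(\delta_i^2)$. So SUMMA is the linearization of this rule. Write $\mathsf D=\sum_iD(A_i)$.

**Theorem 14.** *Whatever the ROC curves are, the AUROC of $T$ is at least $1-e^{-\mathsf D/2}$. Moreover, there is a number $t$ such that*
$$
P(T\le t+1\mid\sigma=1)\le e^{1-\mathsf D/4},\qquad P(T\ge t-1\mid\sigma=0)\le e^{1-\mathsf D/4}. \tag{17}
$$

*Proof.* If $a_i=0$, then $\xi_i=0$. Otherwise drop the index. The definition of $\xi$ is equivalent to
$$
\rho e^{\xi}-(1-\rho)e^{-\xi}=(2u-1)\sinh a+(2\rho-1)\cosh a .
$$
So $\xi$ runs from $-a$ to $a$. Changing variables from $u$ to $\xi$ gives $\int_0^12\cosh\xi\,du=\cosh a+a/\sinh a$.

Write $p=1+(1-\rho)(p-q)$ and $q=1-\rho(p-q)$. By (15) and $2\delta=G(a)$,
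$$
\int_0^1\big(pe^{-\xi}+qe^{\xi}\big)\,du=\int_0^12\cosh\xi\,du-2\delta\sinh a=\frac{2a}{\sinh a}.
$$
This value is the same for every ROC curve with area $A$. It follows that $\int pe^{-\xi}\int qe^{\xi}\le(a/\sinh a)^2$.

By conditional independence, $m_1=\mathbb E[e^{-T}\mid\sigma=1]$ and $m_0=\mathbb E[e^{T}\mid\sigma=0]$ satisfy $m_1m_0\le e^{-\mathsf D/2}$. Markov's inequality, applied to the difference of the scores of two samples, gives the bound on the AUROC. It also gives (17) when $t$ is chosen so that $e^tm_1=e^{-t}m_0$. ∎

By (13), no rule has a better worst-case exponent. The rule also remains optimal when its parameters are learned without labels. Let $\hat T_k$ be the score of sample $k$ computed from $\hat\rho$, $\hat A_i$ and $\hat u_{ik}$. Call an ordering *perfect* if it places every positive sample above every negative sample.

**Theorem 15.** *Fix $\eta>0$. Let $N\to\infty$ along a sequence of ensembles with $M^2\log M=o(N)$, with $\rho,A_i\in[\eta,1-\eta]$, and with $\delta_1,|\delta_2|,|\delta_3|\ge\eta$.*

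*(a) If $\mathsf D-4\log N\to\infty$, then ordering the samples by $\hat T_k$ is perfect with probability tending to one, whatever the ROC curves are.*

*(b) If $\mathsf D\le(4-\eta)\log N$, there are ensembles with these AUROCs for which every method is perfect with probability tending to zero. This holds even if the method is given the raw scores and all their distributions.*

*Proof.* (a) The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give $\max_{i,k}|\hat u_{ik}-U_{ik}|=O_P(\sqrt{\log M/N})$. By Hoeffding's inequality, the moments in (16) have errors of the same order, uniformly in $i$. The maps in (16) and the functions $\xi_i$ are uniformly Lipschitz near the allowed parameter range. Therefore
$$
\max_k|\hat T_k-T_k|=O_P\big(M\sqrt{\log M/N}\big)=o_P(1).
$$
By (17), with probability at least $1-Ne^{1-\mathsf D/4}$, every positive sample has $T_k>t+1$ and every negative sample has $T_k<t-1$.

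(b) Use logistic classifiers, reversed when $A_i<\frac12$ and uninformative when $A_i=\frac12$. Half the log likelihood ratio of a sample then has law $(\rho e^x+(1-\rho)e^{-x})\,\nu(dx)$. Here $\nu$ is the convolution of the associated measures, and $|\nu|=e^{-\mathsf D/4}$.

Call a sample *ambiguous* if this variable lies in $[-1,1]$. On the allowed parameter range, $\sum_ia_i^2=O(\mathsf D)=O(\log N)$. By (14), the expected number of ambiguous samples is at least a constant times $N^{\eta/4}/\sqrt{\log N}$. Their number $n$ is binomial, so it tends to infinity in probability.

Given all scores, the labels are independent. Each ambiguous sample is positive with probability in $[c,1-c]$, for some $c=c(\eta)>0$. Only $n+1$ labelings of these samples can make a given ordering perfect. So the conditional probability of success is at most $(n+1)(1-c)^n$, which tends to zero. ∎

## 5 Numerical Examples

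Table 1 evaluates three measures of the contribution of one classifier, on a common scale. The Gaussian value $z(A)^2$ requires a distributional assumption. The value $D(A)$ holds for all distributions. The last column is the contribution obtained from the voting bound in the Introduction.

| $a$ | AUROC $A$ | $z(A)^2$ | $D(A)$ | $D(A)/z(A)^2$ | $-\log(4A(1-A))$ |
|---|---|---|---|---|---|
| 0.3 | 0.599 | 0.0626 | 0.0598 | 0.955 | 0.0398 |
| 1 | 0.794 | 0.676 | 0.646 | 0.956 | 0.426 |
| 2 | 0.943 | 2.49 | 2.38 | 0.957 | 1.53 |
| 4 | 0.998 | 7.99 | 7.68 | 0.961 | 4.67 |

*Table 1: The contribution of one classifier to the ensemble.*

The ratio hardly changes across the table, so little is lost by using $\frac3\pi z(A)^2$ in place of $D(A)$. For example, suppose that every classifier has AUROC $0.6$ and the target is $0.95$. With equal-variance Gaussian scores, 43 classifiers are needed. By Theorem 10, 45 are enough for any score distributions.

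## 6 Conclusions

We have determined what the AUROCs of conditionally independent classifiers guarantee about their ensemble. On the scale $z(A)^2$, a classifier is guaranteed a contribution of $D(A)$ and no more, and this is always at least $3/\pi$ of its Gaussian value. The guarantee can be computed from the moments that SUMMA estimates, and it can be realized without labels. The same function gives the sharp threshold for separating the two classes.

Three questions remain. First, the constant $3/\pi$ is optimal over all ensemble sizes, but we have not found the best constant for a fixed $M\ge2$. The system (6) describes the candidates for the worst ensemble. Second, the explicit rule of Section 4 is proved to attain the optimal exponent, but we do not know whether a rule that uses only $\rho$ and the $A_i$ can attain the full bound of Theorem 10. Third, conditional independence cannot simply be dropped, since copies of one classifier add nothing. It would be useful to know how the law degrades under weak dependence.
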